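# The Distance Between Tractable and Physical Information Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bloedel and Zhong (2025) show that, with three or more states, no smooth, strongly positive, uniformly posterior separable (UPS) cost of information arises from sequentially buying experiments at prior-independent prices. We ask how large the discrepancy is, over all full-support priors and all experiments with bounded likelihood ratios. With $n$ states, the smallest factor within which a UPS cost can track a strongly positive indirect cost of this kind is exactly $(n+\sqrt{n^2-4})/2$. Symmetric Total Information attains this bound. Moreover, every Total Information cost with positive coefficients lies within an additive constant of such an indirect cost. Conversely, a UPS cost matches such an indirect cost to first order in the sample size, uniformly over priors, only if it matches a Total Information cost.

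## 1 Introduction

A laboratory charges the same price for a test whatever its customer believes. A customer who orders tests one at a time nevertheless faces an expected bill that depends on her beliefs. Bloedel and Zhong (2025), henceforth BZ, call the cost functions that arise in this way *Sequentially Prior Invariant* (SPI). Applied work mostly uses a different class, the *uniformly posterior separable* (UPS) costs, because they are easy to optimize.

BZ's Theorem 6 shows that the two classes barely meet. Under smoothness and nondegeneracy assumptions, their only common member up to scale is the two-state Wald cost. BZ interpret this as a trilemma among realism, tractability, and scalability to many states.

That theorem concerns exact equality. It leaves open whether a modeler who uses a UPS cost for a physical technology errs by one percent or by an unbounded amount. We therefore ask: **how close can a UPS cost come to an SPI cost, and which UPS costs come closest?** All comparisons range over full-support priors and experiments with bounded likelihood ratios.

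**Proportional Error.** The *distortion* of a UPS cost is the smallest factor within which it tracks some strongly positive SPI cost. For smooth, strongly convex potentials, we give a formula for it in terms of the Hessian (Theorem 1). We then minimize over all convex potentials, smooth or not. With $n$ states the minimum is

$$\lambda_n:=\frac{n+\sqrt{n^2-4}}{2},$$

and BZ's Total Information cost with equal coefficients attains it (Theorem 2). The value $\lambda_2=1$ recovers the Wald cost. With three states the unavoidable factor is already $\lambda_3\approx2.618$, and it grows like $n$. Mutual information has infinite distortion.

**Additive Error.** This proportional error can be confined to cheap experiments. For any number of states, every Total Information cost with positive coefficients lies within an additive constant of an explicit SPI cost (Theorem 3). The constant depends on neither the prior nor the experiment. Positivity matters: the conclusion fails for the finite-state analog of the Fisher Information cost.

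Total Information is also the only candidate at this scale. A UPS cost agrees with an SPI cost in large samples if and only if it agrees with a Total Information cost (Theorem 4). BZ obtain Total Information by assuming constant marginal cost. Here constant marginal cost emerges asymptotically from prior-independent prices and uniform posterior separability.

**Roadmap.** Section 2 sets up the model. Sections 3 and 4 treat proportional and additive error. Section 5 discusses what remains open. Proofs are in Appendix A.

### 1.1 Related Literature

Morris and Strack (2019) derive the Wald cost from diffusion sampling. Zhong (2020), Bloedel and Zhong (2020, 2025), and Denti, Marinacci, and Rustichini (2022) study when prior-independent prices generate a UPS cost exactly. We use BZ's results on kernels and their prior-invariant envelope. Theorem 1 is a quantitative development of these tools, while Theorems 2–4 need further arguments. Total Information is due to BZ, and its functional form appears independently in Pomatto, Strack, and Tamuz (2023).

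The closest result to Theorem 3 is due to Li and Liu (2026). They reproduce experiments exactly by sampling one fixed source, with a square-root remainder. Their large-scale cost is a statewise *maximum* of weighted Kullback–Leibler (KL) divergences. We use a different technology, a priced menu of experiments, and obtain the statewise *sum*, which is UPS, with a bounded remainder. Our prices belong to the Max-KL class of Bordoli and Iijima (2025).

Following Chernoff (1959), a statistical literature studies the excess of the optimal sample size over its KL benchmark when testing hypotheses with a finite menu (Lalley and Lorden 1986; Peng and Cheng 2026). Our problem requires producing an arbitrary target experiment.

## 2 Model

### 2.1 Primitives

The state space is $\Theta=\{1,\dots,n\}$ with $n\ge2$, and $\Delta^\circ$ is the set of full-support beliefs. An experiment $\sigma=(\sigma_\theta)_{\theta\in\Theta}$ and a prior $p$ induce a distribution $\pi$ over posteriors $q$, with mean $p_\pi=p$. A *cost function* assigns to each $\pi$ a value $C(\pi)\in[0,\infty]$, which is zero if $\pi$ is degenerate. We also write this value as $C(\sigma,p)$.

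An experiment is *bounded* if its log-likelihood ratios are bounded. We call $(\sigma,p)$, or the induced $\pi$, *interior* if $\sigma$ is bounded and $p\in\Delta^\circ$. Equivalently, $\pi$ has compact support in $\Delta^\circ$. A cost has *rich domain* if it is finite exactly on the interior and the degenerate $\pi$. It is *Strongly Positive* if, for some $m>0$, we have $C(\pi)\ge m\,\mathbb E_\pi\|q-p_\pi\|^2$ for all $\pi$.

Each convex $H:\Delta^\circ\to\mathbb R$ defines the rich-domain *UPS* cost

$$C^H(\pi):=\mathbb E_\pi[H(q)]-H(p_\pi).$$

We write $|y|:=\sum_i y_i$ and extend $H$ to $\mathbb R^n_{++}$ by $H(y):=|y|\,H(y/|y|)$. If $H$ is $\mathbf C^2$, its *experimental kernel* at $p$ is the quadratic form

$$\kappa_p(v):=\sum_{i,j}p_ip_j\,\partial_{ij}H(p)\,v_iv_j,\qquad v\in\mathbb R^n.$$

It measures the cost, at prior $p$, of a weak signal whose likelihoods vary across states in direction $v$. Adding a constant vector to $v$ leaves it unchanged.

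### 2.2 Sequential Learning and Prior Invariance

A *two-step strategy* runs one experiment and, after finitely many of its possible signals, runs a second experiment that may depend on the signal. Let $\Psi(C)(\pi)$ be the infimal expected cost, under $C$, of two-step strategies whose terminal posterior is a mean-preserving spread of $\pi$. The *indirect cost* of the *direct cost* $C$ is $\Phi(C):=\lim_k\Psi^k(C)$.

A cost is *Prior Invariant* if $C(\sigma,p)$ depends on $p$ only through its support. It is *SPI* if it equals $\Phi(C)$ for some Prior Invariant $C$. The *envelope* of $C^H$ is the Prior Invariant cost given on interior pairs by

$$\overline C{}^H(\sigma,p):=\sup_{r\in\Delta^\circ}C^H(\sigma,r),$$

and by $+\infty$ on all other nondegenerate $\pi$.

We use three results of BZ. A cost is *Monotone* if it rises under mean-preserving spreads. It is *Subadditive* if no two-step strategy is cheaper than acquiring its terminal posterior directly.

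**Fact 1** (BZ, Theorem 1, Corollary 1, and Section 3.2). *$\Phi(C)$ is the largest Monotone and Subadditive cost below $C$. Every UPS cost is Monotone and Subadditive. It is also additive, meaning that the subadditivity inequality is an equality on its domain.*

In particular, $\Phi$ preserves the pointwise order, and $C\ge C^H$ implies $\Phi(C)\ge C^H$. By induction, $\Phi(C)(\sigma,p)$ is at most the expected direct cost of any finite tree of experiments whose transcript Blackwell dominates $\sigma$.

Let $N_\delta(p)$ be the $\delta$-ball around $p$. For a symmetric matrix $k$ with $kp=0$, put

$$Q^\pm(\pi):=\int_{N_\delta(p)}(q-p_\pi)^\top\big(\tfrac12k\pm\epsilon I\big)(q-p_\pi)\,d\pi(q).$$

The matrix $k$ is an *upper kernel* of $C$ at $p$ if for every $\epsilon>0$ there is $\delta>0$ such that $C(\pi)\le Q^+(\pi)$ whenever $\operatorname{supp}\pi\subseteq N_\delta(p)$. It is a *lower kernel* if, with the same quantifiers, $C(\pi)\ge Q^-(\pi)$ whenever $p_\pi\in N_\delta(p)$.

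**Fact 2** (BZ, Theorem 3(i) and Online Appendix B.2). *Let $H$ be convex and $\mathbf C^2$. Then $\operatorname{Hess}H(p)$ is an upper and a lower kernel of $C^H$ at each $p\in\Delta^\circ$. If it is an upper kernel of $C$ at each $p\in\Delta^\circ$, then $\Phi(C)\le C^H$.*

**Fact 3** (BZ, Online Appendix C.4.2). *Let $C$ be Strongly Positive and Prior Invariant, and let $p,p'\in\Delta^\circ$. Let $k$ be a lower kernel of $\Phi(C)$ at $p$ that is positive definite on the tangent space of the simplex. Then $\operatorname{diag}(p/p')\,k\,\operatorname{diag}(p/p')$ is a lower kernel of $\Phi(C)$ at $p'$.*

### 2.3 Illustrative Examples

**Example 1 (Mutual Information).** For $H(p)=\sum_ip_i\log p_i$, the kernel $\kappa_p(v)$ is the variance of $v$ under $p$.

**Example 2 (Total Information).** Given coefficients $\gamma_{kj}\ge0$ for $k\ne j$, define

$$T_k(\sigma):=\sum_{j\ne k}\gamma_{kj}\,\mathrm{KL}(\sigma_k\|\sigma_j),\qquad S_k(v):=\sum_{j\ne k}\gamma_{kj}(v_j-v_k)^2.$$

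Total Information is $C_\gamma(\sigma,p):=\sum_kp_kT_k(\sigma)$. It is UPS with potential $H_\gamma(p)=\sum_{k\ne j}\gamma_{kj}\,p_k\log(p_k/p_j)$. Its kernel and envelope are

$$\kappa_p=\sum_kp_kS_k,\qquad \overline C_\gamma(\sigma)=\max_kT_k(\sigma).$$

We call it *symmetric* if all coefficients are equal and positive. For $n=2$, the symmetric case is the Wald cost.

**Example 3 (Log Barrier).** For $H(p)=-\sum_i\log p_i$, the kernel is $\kappa_p(v)=\sum_i(v_i-p\cdot v)^2$.

## 3 Proportional Error

### 3.1 Determining the Distortion

**Definition 1 (Distortion).** For convex $H:\Delta^\circ\to\mathbb R$, let $\operatorname{dist}(H)$ be the infimum of all $D\ge1$ for which some Strongly Positive SPI cost $C^*$ satisfies

$$C^H\le C^*\le D\,C^H\quad\text{on all interior pairs.}\tag{1}$$

If there is no such $D$, set $\operatorname{dist}(H)=\infty$.

Placing the whole factor on one side is a normalization, since SPI costs can be rescaled. Some nondegeneracy requirement is needed, because the zero cost is both UPS and SPI. Strong Positivity is the one used in BZ's Theorem 6. The direct cost behind $C^*$ need not be smooth.

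**Theorem 1.** *For every strongly convex $H\in\mathbf C^2(\Delta^\circ)$,*

$$\operatorname{dist}(H)=\operatorname{osc}(H):=\sup\left\{\frac{\kappa_p(v)}{\kappa_{p'}(v)}\;:\;p,p'\in\Delta^\circ,\ v\text{ nonconstant}\right\}.$$

*If this number is finite, it is attained by $C^*=\Phi(\overline C{}^H)$.*

*Proof.* See Appendix A.1. ∎

Thus only the prior-dependence of the cost of weak signals matters. Any further prior-dependence in the cost of strong signals can be generated by sequential learning.

### 3.2 The Sharp Bound

**Theorem 2.** *The following hold for every $n\ge2$.*

1. *Every convex $H:\Delta^\circ\to\mathbb R$ satisfies $\operatorname{dist}(H)\ge\lambda_n$.*
2. *A Total Information cost has distortion $\lambda_n$ if and only if it is symmetric.*
3. *Every bounded convex $H$ has infinite distortion.*

*Proof.* See Appendix A.2. ∎

The proof averages $\kappa_p$ over a large set of priors that are nearly certain of state $k$. Because $\kappa$ comes from a Hessian, the average converges to a form of the type $S_k$, which charges only for distinguishing $k$ from each other state. This form is the Laplacian of a star graph centered at $k$.

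Distortion $D$ therefore forces $n$ stars with different centers to be within a factor $D$ of one another. On two vertices the stars can coincide. On $n$ vertices the best factor solves $\lambda+1/\lambda=n$.

### 3.3 Examples Revisited

**Example 1 (continued).** The potential is bounded, so mutual information has infinite distortion, even with two states.

**Example 2 (continued).** The distortion is finite exactly when all coefficients are positive. It then equals the least $D$ such that $S_k\le DS_l$ for all $k,l$ (see Appendix A.2).

**Example 3 (continued).** Normalize $\sum_iv_i=0$. Then $\kappa_p(v)=\|v\|^2+n(p\cdot v)^2$. Also $v_i^2\le\frac{n-1}{n}\|v\|^2$, with equality when the other coordinates coincide. Hence the distortion is exactly $n$, just above the optimum $\lambda_n=n-1/\lambda_n$.

## 4 Additive Error

### 4.1 Foundations for Total Information

**Theorem 3.** *Let $C_\gamma$ be a Total Information cost.*

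1. *If all coefficients are positive, there is a constant $K=K(n,\gamma)<\infty$ such that*
$$C_\gamma\le\Phi(\overline C_\gamma)\le C_\gamma+K\quad\text{on all interior pairs.}$$
2. *If distinct states $i,j,k$ satisfy $\gamma_{ij}>0$, $\gamma_{jk}>0$, and $\gamma_{ik}=0$, then $|C^*-C_\gamma|$ is unbounded on interior pairs for every rich-domain SPI cost $C^*$.*

*Proof.* See Appendix A.3. ∎

The two cases are exhaustive when the directed graph of positive coefficients is strongly connected. If that graph is not complete, take a shortest path joining a pair with no edge. Its first three vertices satisfy the condition in part 2. For $n\ge3$, this covers the finite-state analog of Hébert and Woodford's (2021) Fisher Information cost, where only adjacent states have positive coefficients.

In the symmetric case, Theorems 1–3 apply to the same technology:

$$C_\gamma\le\Phi(\overline C_\gamma)\le\min\{\lambda_nC_\gamma,\ C_\gamma+K\}.$$

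In any decision problem with a full-support prior, an experiment that is optimal under $C_\gamma$ is thus within $K$ of optimal under this technology, however large the stakes.

Sequential learning is essential here. Consider a binary experiment in which one signal has probability $1/2$ in state 1 and $e^{-L}/2$ in every other state. As $L\to\infty$, $T_1$ diverges while $T_2$ stays bounded. So no Prior Invariant cost satisfies either approximation.

The idea behind part 1 is that the price $\max_kT_k$ involves no waste when all the $T_k$ are equal. We equalize them by flipping a coin whose bias depends on the state, and running a strong experiment on heads and a weak one on tails. This is a state-dependent variant of the dilutions in Pomatto, Strack, and Tamuz (2023). The coin leaks information, which must also be paid for. But heads is rare and often ends the procedure, so the total leak is bounded.

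### 4.2 A Converse

Let $\tau^m$ denote $m$ conditionally independent copies of the experiment $\tau$.

**Definition 2.** Two costs $C,C'$ that are finite on interior pairs *agree in large samples* if, for every bounded $\tau$ with finitely many signals,

$$\sup_{p\in\Delta^\circ}|C(\tau^m,p)-C'(\tau^m,p)|=o(m).$$

**Theorem 4.** *For every convex $H:\Delta^\circ\to\mathbb R$, the cost $C^H$ agrees in large samples with some SPI cost if and only if it agrees in large samples with $C_\gamma$ for some $\gamma\ge0$.*

*Proof.* See Appendix A.4. ∎

This result needs neither smoothness nor Strong Positivity. Bounded costs, such as mutual information, correspond to $\gamma=0$.

## 5 Extensions and Discussion

**Beyond the Worst Case.** The lower bound in Theorem 2 uses weak signals at nearly degenerate priors. We do not determine the optimal distortion when beliefs are confined to a given compact subset of $\Delta^\circ$.

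**Beyond First Order.** The constant in Theorem 3 is explicit, but we have not tried to make it small. Theorem 4 gives a necessary condition for a UPS cost to lie within a constant of an SPI cost. We do not characterize all UPS costs with that property.

## A Appendix

**Notation.** Products $y\circ v$, quotients, exponentials, and logarithms of vectors are taken coordinatewise. The vertex of the simplex at state $k$ is $\delta_k$. Costs are extended homogeneously in the prior: $C(\sigma,y):=|y|\,C(\sigma,y/|y|)$. If the interior pair $(\sigma,p)$ induces $\pi$, then Bayes' rule and homogeneity give

$$C^H(\sigma,y)=\mathbb E_\pi[H(y\circ q/p)]-H(y)\qquad\text{for all }y\in\mathbb R^n_{++}.\tag{2}$$

### A.1 Proof of Theorem 1

**Lower bound.** Suppose that $C^*=\Phi(C)$ is as in Definition 1, with $C$ Prior Invariant. Since $C\ge C^*$, the cost $C$ is Strongly Positive.

We first check that $\operatorname{Hess}H(p)$ is a lower kernel of $C^*$ at $p\in\Delta^\circ$. Given $\epsilon>0$, take $\delta$ small and let $p_\pi\in N_\delta(p)$. For $t\in(0,1)$, the law $\pi_t$ of $p_\pi+t(q-p_\pi)$ is interior, and $\pi$ is a mean-preserving spread of it. Hence

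$$C^*(\pi)\ge C^*(\pi_t)\ge C^H(\pi_t)\ge t^2Q^-(\pi).$$

For the last inequality, subtract from $H$ its tangent plane at $p_\pi$. Then apply Taylor's theorem for $q\in N_\delta(p)$ and nonnegativity for all other $q$. Letting $t\to1$ proves the claim.

Now fix $p'\in\Delta^\circ$ and a nonconstant $v$, normalized so that $p'\cdot v=0$. Let $\pi$ put equal mass on the two points $p'\pm t\,p'\circ v$. As $t\to0$, Fact 3 and (1) give

$$\tfrac12t^2\kappa_p(v)-o(t^2)\le C^*(\pi)\le D\,C^H(\pi)=\tfrac12Dt^2\kappa_{p'}(v)+o(t^2).$$

Thus $\operatorname{osc}(H)\le D$.

**Upper bound.** Let $D:=\operatorname{osc}(H)<\infty$. Take an interior pair $(\sigma,p)$ inducing $\pi$, and put $v:=q/p-\mathbf 1$, so that $\mathbb E_\pi v=0$. Suppose that $\|v\|_\infty\le\eta$ on the support of $\pi$.

For $r\in\Delta^\circ$, let $y_t:=r\circ(\mathbf 1+tv)$. By (2) and Taylor's formula,

$$C^H(\sigma,r)=\mathbb E_\pi\int_0^1(1-t)\,|y_t|\;\kappa_{y_t/|y_t|}\!\left(\frac{v}{\mathbf 1+tv}\right)dt.$$

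The argument of $\kappa$ does not depend on $r$. Moreover, $|y_t|\le1+\eta$ for every $r$, and $|y_t|=1$ when $r=p$. Therefore

$$\overline C{}^H(\sigma,p)\le(1+\eta)D\,C^H(\sigma,p).$$

As the support of $\pi$ shrinks to a point of $\Delta^\circ$, we may take $\eta\to0$. So $D\operatorname{Hess}H$ is an upper kernel of $\overline C{}^H$ at every point of $\Delta^\circ$. Facts 1 and 2 give $C^H\le\Phi(\overline C{}^H)\le DC^H$. Since $H$ is strongly convex, the first inequality also makes $\Phi(\overline C{}^H)$ Strongly Positive. ∎

### A.2 Proof of Theorem 2

We use four lemmas. The first is the familiar concavity of a minimized expected cost in the prior (cf. Bloedel and Zhong 2020; Denti, Marinacci, and Rustichini 2022).

**Lemma A.1.** *Let $C^*$ be SPI and finite on interior pairs, and let $\sigma$ be bounded. Then $C^*(\sigma,\cdot)$ is concave and coordinatewise nondecreasing on $\mathbb R^n_{++}$. It is bounded on $\Delta^\circ$, and $V_k(\sigma):=\lim_{p\to\delta_k}C^*(\sigma,p)$ exists for each $k$.*

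*Proof.* Call $C$ *facewise concave* if, for every experiment $\sigma$ and nonempty $E\subseteq\Theta$, the function $C(\sigma,\cdot)$ is concave on the nonnegative vectors with support $E$. Prior Invariant costs have this property.

Suppose that $C$ has it. For $y$ with support $E$,

$$\Psi(C)(\sigma,y)=\inf\Big\{C(\sigma^1,y)+\sum_sC\big(\sigma^{2,s},\,y\circ\sigma^1(s)\big)\Big\}.$$

Here $\sigma^1$ is the first experiment, and the sum runs over the finitely many signals $s$ after which a second experiment $\sigma^{2,s}$ is run. The vector $\sigma^1(s)$ lists the probabilities of $s$ in each state.

The infimum is over plans that Blackwell dominate $\sigma$ on $E$, a set that does not depend on $y$. Each term is concave in $y$, so $\Psi(C)$ is facewise concave. The property passes to the limit $\Phi(C)$.

A nonnegative concave function on $\mathbb R^n_{++}$ is nondecreasing. Hence $C^*(\sigma,p)\le C^*(\sigma,\mathbf 1)$. Monotonicity also implies that $C^*(\sigma,p/p_k)$ converges, as $p\to\delta_k$, to the infimum of $C^*(\sigma,\cdot)$ over $\{y:y_k=1\}$. ∎

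Next we smooth the potential. For a smooth probability density $\varphi$ supported in $[-\epsilon,\epsilon]^n$, define

$$H^\varphi(y):=\int H(e^a\circ y)\,\varphi(a)\,da.$$

**Lemma A.2.** *The function $H^\varphi$ is smooth, convex, and homogeneous of degree one. On interior pairs,*

$$C^{H^\varphi}(\sigma,p)=\int C^H(\sigma,e^a\circ p)\,\varphi(a)\,da.\tag{3}$$

*If $\sup_{p\in\Delta^\circ}C^H(\tau,p)<\infty$ for every bounded binary experiment $\tau$, then the experimental kernel of $H^\varphi$ is bounded on $\Delta^\circ$.*

*Proof.* Convexity and homogeneity are inherited from $H$. In logarithmic coordinates $H^\varphi$ is a convolution, so it is smooth. Equation (3) follows from (2).

For the last claim, let $\xi$ be a subgradient of $H$ at $p$, and put $\rho_p(v):=H(p\circ v)-\xi\cdot(p\circ v)$. Homogeneity gives $\xi\cdot p=H(p)$, so $\rho_p$ is nonnegative, convex, and homogeneous. If $\tau$ has likelihood vectors $u$ and $\mathbf 1-u$ in $(0,1)^n$, then

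$$C^H(\tau,p)=\rho_p(u)+\rho_p(\mathbf 1-u)\ge\rho_p(u).$$

Hence $\sup_p\rho_p(v)<\infty$ for each $v\in\mathbb R^n_{++}$. By convexity, $\rho_p$ is bounded on $[e^{-2\epsilon},e^{2\epsilon}]^n$, uniformly in $p$. Finally,

$$H^\varphi(p\circ v)=\int\rho_p(e^a)\,\varphi(a-\log v)\,da+(\text{a linear function of }v).$$

Differentiating twice at $v=\mathbf 1$ bounds the kernel uniformly in $p$. ∎

The third lemma shows that, near a vertex, every bounded kernel averages to that of Total Information.

**Lemma A.3.** *Let $H$ be smooth and convex with bounded experimental kernel, and fix $k$. There exist coefficients $\gamma_{kj}\ge0$ and a sequence of probability measures $\nu_R$ on $\Delta^\circ$, with supports shrinking to $\delta_k$, such that*

$$\int\kappa_p\,d\nu_R(p)\to S_k\qquad\text{and}\qquad\int C^H(\tau,p)\,d\nu_R(p)\to T_k(\tau)$$

*for every bounded $\tau$ with finitely many signals.*

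*Proof.* For $x=(x_j)_{j\ne k}$, define $y(x)$ by $y_k=1$ and $y_j=e^{x_j}$. Put $p(x):=y/|y|$, $f(x):=H(y(x))$, and $g_i:=\partial_if$. For $i,j\ne k$, the chain rule gives

$$\partial_jg_i=b_{ij}+\mathbf 1\{i=j\}\,g_i,\tag{4}$$

where $b_{ij}(x)$ is $|y|$ times the $(i,j)$ entry of $\kappa_{p(x)}$. On the orthant $x\le0$ we have $|y|\le n$. So there is a constant $L$ with $|b_{ij}|\le L$ on this orthant. Also $b_{ii}\ge0$.

*Step 1: The gradient is bounded on distant cubes.* Let $x^{(t)}$ be $x$ with its $i$th coordinate replaced by $t$. Solving (4) with $j=i$ gives

$$g_i(x)=e^{x_i}g_i(x^{(0)})-\int_{x_i}^0e^{x_i-t}\,b_{ii}(x^{(t)})\,dt.$$

Equation (4) with $j\ne i$ gives $|g_i(x^{(0)})|\le|g_i(0)|+L\|x\|_1$. On $[-4R,-R]^{n-1}$, the first term above is therefore $O(Re^{-R})$. Hence $-L-o(1)\le g_i\le o(1)$ uniformly on this cube as $R\to\infty$.

*Step 2: Averaging the kernel.* Let $\langle\cdot\rangle_R$ denote the average over $[-3R,-2R]^{n-1}$, and let $\nu_R$ be the corresponding law of $p(x)$. On this cube, $|y|\to1$ uniformly. Along a subsequence, each $\langle g_j\rangle_R$ converges to a limit $-\gamma_{kj}\le0$.

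Since $g_i$ is bounded, integrating in $x_j$ gives $\langle\partial_jg_i\rangle_R=O(1/R)$. By (4), $\langle b_{ij}\rangle_R\to\mathbf 1\{i=j\}\gamma_{kj}$. As $\kappa_p(v)=\kappa_p(v-v_k\mathbf 1)$, the first limit follows.

*Step 3: Averaging the cost.* Let $\ell_j(s):=\log(\tau_j(s)/\tau_k(s))$. By homogeneity,

$$|y|\,C^H(\tau,p(x))=\sum_s\tau_k(s)\big[f(x+\ell(s))-f(x)\big].$$

A bounded shift of the cube changes the average of $g$ by $O(1/R)$, by Step 1. Therefore

$$\langle f(x+\ell)-f(x)\rangle_R=\int_0^1\ell\cdot\langle g(x+t\ell)\rangle_R\,dt\to-\sum_j\gamma_{kj}\ell_j.$$

Since $-\sum_s\tau_k(s)\ell_j(s)=\mathrm{KL}(\tau_k\|\tau_j)$, the second limit follows. ∎

**Lemma A.4.** *Let $\gamma\ge0$ be nonzero, and suppose that $S_k\le DS_l$ for all $k,l$. Then $D\ge\lambda_n$. These inequalities hold with $D=\lambda_n$ if and only if all coefficients are equal.*

*Proof.* The case $n=2$ is immediate. Let $n\ge3$ and $\lambda:=\lambda_n>1$, so that $(\lambda-1)^2=(n-2)\lambda$.

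For $k\ne l$, let $v^{kl}$ have entry $\lambda$ at $k$, entry $1$ at $l$, and zeros elsewhere. Write $\bar\gamma$ for the sum of all coefficients. Summing over ordered pairs gives

$$\sum_{k\ne l}S_k(v^{kl})=\bar\gamma\big[(\lambda-1)^2+(n-2)\lambda^2\big]=\bar\gamma(n-2)\lambda(\lambda+1),$$

$$\sum_{k\ne l}S_l(v^{kl})=\bar\gamma\big[(\lambda-1)^2+(n-2)\big]=\bar\gamma(n-2)(\lambda+1).$$

Thus $D\ge\lambda$.

If all coefficients equal one, completing squares gives, for $k\ne l$,

$$\lambda S_l(v)-S_k(v)=(\lambda-1)\sum_{j\ne k,l}\Big(v_j-\frac{\lambda v_l-v_k}{\lambda-1}\Big)^2\ge0.$$

Conversely, let $D=\lambda$. The two sums show that each positive semidefinite form $\lambda S_l-S_k$ vanishes at $v^{kl}$, so its gradient vanishes there too. The derivative in a coordinate $j\ne k,l$ gives $\gamma_{kj}=\gamma_{lj}$. Hence $\gamma_{kj}=:w_j$ depends only on $j$. The derivative in coordinate $k$ gives

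$$(\lambda-1)(\lambda w_k-w_l)=\lambda\sum_{j\ne k,l}w_j.$$

Exchanging $k$ and $l$ and subtracting yields $w_k=w_l$. ∎

**Proof of Theorem 2.** *Part 1.* Suppose that (1) holds. For $\|a\|_\infty\le\epsilon$, Lemma A.1 gives

$$e^{-\epsilon}C^*(\sigma,p)\le C^*(\sigma,e^a\circ p)\le e^\epsilon C^*(\sigma,p).$$

Combining this with (1) and (3), we obtain

$$e^{-\epsilon}C^{H^\varphi}\le C^*\le De^\epsilon C^{H^\varphi}\quad\text{on interior pairs.}$$

Since $C^*$ is Strongly Positive, $H^\varphi$ is strongly convex. Theorem 1 then gives $\operatorname{osc}(H^\varphi)\le D':=De^{2\epsilon}$. In particular, the kernel $\kappa$ of $H^\varphi$ is bounded.

Apply Lemma A.3 at every vertex. Averaging the inequality $\kappa_p\le D'\kappa_{p'}$ gives $S_k\le D'S_l$ for all $k,l$. It also gives $S_k\ge\kappa_p/D'$ for any fixed $p$, so $\gamma\ne0$. Lemma A.4 yields $D'\ge\lambda_n$. Now let $\epsilon\to0$.

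*Part 2.* Suppose that $\underline\gamma:=\min_{k\ne j}\gamma_{kj}>0$. When $p\cdot v=0$,

$$\kappa_p(v)\ge\underline\gamma\sum_{k,j}p_kp_j(v_j-v_k)^2\ge2\underline\gamma\,\|p\circ v\|^2,$$

so $H_\gamma$ is strongly convex. Since $\kappa_p=\sum_kp_kS_k$, Theorem 1 shows that the distortion is the least $D$ with $S_k\le DS_l$ for all $k,l$. This is finite because each $S_k$ is positive on nonconstant vectors.

Conversely, finite distortion implies strong convexity. Theorem 1 then bounds each $S_k$ below by a positive multiple of $\kappa_p$. Evaluating at the $j$th unit vector gives $\gamma_{kj}>0$. Lemma A.4 completes the proof.

*Part 3.* If $H$ is bounded on $\Delta^\circ$, so is $H^\varphi$. Hence $C^{H^\varphi}$ is bounded on interior pairs. If the distortion were finite, the proof of part 1 would give a nonzero $T_k$ that is a limit of averages of $C^{H^\varphi}$. This is impossible, because $T_k(\tau^m)=mT_k(\tau)$. ∎

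### A.3 Proof of Theorem 3

#### A.3.1 Proof of Part 1 (Bounded Error)

The lower bound follows from $\overline C_\gamma\ge C_\gamma$ and Fact 1. For the upper bound, let $\Gamma:=\Phi(\overline C_\gamma)-C_\gamma$ on interior $\pi$. We call $\overline C_\gamma(\sigma)=\max_\theta T_\theta(\sigma)$ the *price* of $\sigma$. Define

$$M:=\max_\theta\sum_{j\ne\theta}\gamma_{\theta j},\quad c_0:=\frac{1-e^{-1/2}}2,\quad c_1:=\frac{\underline\gamma c_0}2,\quad r_0:=\frac{4M}{c_1},\quad\beta:=\frac1{\cosh(1/4)}.$$

Note that $r_0>2$ and $\beta<1$. We will show that every two-point interior $\pi$ satisfies

$$\Gamma(\pi)\le K_0:=M+Mr_0^2\Big(\frac1{c_0}+\frac2{1-\beta}\Big).\tag{5}$$

**Step 1: Reduction to two-point targets.** Assume (5). By Fact 1, $\Gamma$ satisfies the subadditivity inequality. A target with $m$ support points can be produced by first merging two of them and then splitting the merged point. By induction, its gap is at most $(m-1)K_0$.

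The distributions on a given finite set with a given mean form a polytope, whose extreme points have at most $n$ support points. Randomization is a two-step strategy with a trivial first step. Hence $\Gamma\le(n-1)K_0$ for all finitely supported interior targets.

For a general interior $\pi$, triangulate the simplex finely and split each posterior among the vertices of its cell. This gives finitely supported interior spreads $\pi'$ of $\pi$ with $C_\gamma(\pi')\to C_\gamma(\pi)$. Since $\Phi(\overline C_\gamma)$ is Monotone, the theorem holds with $K=(n-1)K_0$.

**Step 2: Experiments along a line.** Fix a two-point target with prior $p$. Let $A$ and $B$ be the points at which the line through its support meets the boundary of the simplex. Put

$$u_\theta(z):=A_\theta+e^zB_\theta,\qquad q(z):=\frac{u(z)}{1+e^z}.$$

Write $p=q(z_0)$, and write the support as $\{q(z_-),q(z_+)\}$, where $z_-<z_0<z_+$.

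For $z'<z<z''$, let $\mu$ be the distribution of $c\in\{z',z''\}$ with $\mathbb E_\mu e^c=e^z$. The *split* from $z$ to $\{z',z''\}$ is the experiment that, in state $\theta$, reports $c$ with probability $\mu(c)u_\theta(c)/u_\theta(z)$. At prior $q(z)$, it induces the posterior $q(c)$. The target is thus induced by the split $\sigma$ from $z_0$ to $\{z_-,z_+\}$.

Every split satisfies, for every function $\psi$,

$$\mathbb E_\theta\Big[\frac{\psi(c)}{u_\theta(c)}\Big]=\frac{\mathbb E_\mu[\psi(c)]}{u_\theta(z)}.\tag{6}$$

With $F_\theta:=\sum_{j\ne\theta}\gamma_{\theta j}\log(u_\theta/u_j)$, it also satisfies

$$T_\theta(\text{split})=\mathbb E_\theta[F_\theta(c)]-F_\theta(z)\le M\max\{z-z',\,z''-z\}.\tag{7}$$

The inequality holds because each $\log u_j$ has derivative in $[0,1]$.

If $z_+-z_-\le1$, the target has price at most $M$, and (5) follows. Otherwise, divide $[z_-,z_+]$ into a grid of equal steps $h\in[1/2,1]$.

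**Step 3: Weak and strong splits.** At a grid point $z\notin\{z_-,z_+\}$, let $W$ be the split to $\{z-h,z+h\}$. Define a second split $J$ as follows.

- If $z<0$, then $J$ splits to $\{z_-,z+h\}$. Put $r:=z-z_-$, and call $\theta$ *aligned* if $A_\theta\ge e^zB_\theta$.
- If $z\ge0$, then $J$ splits to $\{z-h,z_+\}$. Put $r:=z_+-z$, and call $\theta$ *aligned* if $A_\theta\le e^zB_\theta$.

Since $r\ge h$, (7) gives $T_\theta(W)\le M$ and $T_\theta(J)\le Mr$ in every state. We claim that, in an aligned state $\theta$,

$$\mathbb P_\theta(J\text{ reaches an endpoint})\ge c_0,\qquad T_\theta(J)\ge\underline\gamma\,(c_0r-\log2).\tag{8}$$

Suppose that $z<0$. Markov's inequality gives $\mu(z+h)\le e^{-h}$, and alignment gives $u_\theta(z_-)/u_\theta(z)\ge1/2$. So $z_-$ has probability at least $c_0$ in state $\theta$.

Because $A$ is on the boundary, some state $j$ has $A_j=0$. This state is not aligned, and in it $z_-$ has probability at most $e^{-r}$. Since a binary distribution has entropy at most $\log 2$, we get $\mathrm{KL}(J_\theta\|J_j)\ge c_0r-\log2$. This proves (8) for $z<0$. The case $z\ge0$ follows by exchanging $A$ with $B$ and $z$ with $-z$.

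**Step 4: Balancing one round.** A *round* at $z$ is the following single experiment. In state $\theta$, a coin lands heads with probability $\alpha_\theta$. The split $J$ is run on heads and $W$ on tails, and both the coin and the outcome are reported. By the chain rule for KL divergence,

$$T_\theta(\text{round})=T_\theta(\text{coin})+U_\theta,\qquad U_\theta:=\alpha_\theta T_\theta(J)+(1-\alpha_\theta)T_\theta(W).$$

If $r<r_0$, set $\alpha_\theta=1$ in every state. The price is then at most $Mr_0$.

If $r\ge r_0$, set

$$\alpha_\theta:=\frac{2M-T_\theta(W)}{T_\theta(J)-T_\theta(W)}\ \text{ for aligned }\theta,\qquad\alpha_\theta:=\frac1r\ \text{ otherwise.}$$

The numerator lies in $[M,2M]$. By (8) and $c_1r\ge4M$, the denominator lies in $[c_1r,Mr]$. Hence every $\alpha_\theta$ lies in $[1/r,\,r_0/(2r)]\subseteq(0,1/2]$. Moreover, $U_\theta=2M$ in aligned states, and $U_\theta\le2M$ in the others.

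Bounding KL divergence by $\chi^2$ divergence gives

$$T_\theta(\text{coin})\le\sum_{j\ne\theta}\gamma_{\theta j}\frac{(\alpha_\theta-\alpha_j)^2}{\alpha_j(1-\alpha_j)}\le\frac{Mr_0^2}{2r}.$$

So the price is at most $2M+Mr_0^2/(2r)$.

In both cases the round is a bounded experiment, and in every state $\theta$,

$$\text{price}\le U_\theta+Mr_0^2\big(\alpha_\theta\mathbf 1\{\theta\text{ aligned}\}+\mathbf 1\{\theta\text{ not aligned}\}\big).\tag{9}$$

**Step 5: The procedure.** Start at position $z_0$. If it is off the grid, first split to its two neighboring grid points, at price at most $M$. Then run rounds, each time moving to the reported outcome, until an endpoint is reached. If none is reached after $N$ rounds, split directly to $\{z_-,z_+\}$.

The coins may move actual beliefs off the line. This does not affect prices, which are Prior Invariant.

Condition on $\theta$. Each move is then a randomly chosen split. By (6), both $1/u_\theta(z)$ and $e^z/u_\theta(z)$ are martingales along the path. This gives two independent linear equations for the probabilities of ending at $z_-$ and $z_+$. The target $\sigma$ satisfies the same equations. So the terminal position has law $\sigma_\theta$, and the procedure Blackwell dominates $\sigma$.

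Set $U_\theta:=T_\theta(\text{split})$ for the initial and final splits. The identity in (7) telescopes, so

$$\mathbb E_\theta\Big[\sum_{\text{moves}}U_\theta\Big]=T_\theta(\sigma).\tag{10}$$

**Step 6: Summing the excess.** By (8), a round in which $\theta$ is aligned ends the procedure with probability at least $c_0\alpha_\theta$. The procedure ends only once, so

$$\mathbb E_\theta\Big[\sum_{\text{rounds}}\alpha_\theta\mathbf 1\{\theta\text{ aligned}\}\Big]\le\frac1{c_0}.\tag{11}$$

For the other rounds, let $X_\theta(z):=e^{z/2}/u_\theta(z)$. Under $W$, we have $\mathbb E_\mu e^{(c-z)/2}=1/\cosh(h/2)\le\beta$. Under $J$, the variable $e^c$ is a mean-preserving spread of its counterpart under $W$, so the same bound holds.

By (6), each round therefore multiplies the expectation of $X_\theta$ by at most $\beta$. By Jensen's inequality, the initial split does not increase it. Hence

$$\mathbb E_\theta\big[X_\theta(\text{position after }t\text{ rounds})\,\mathbf 1\{\text{not yet at an endpoint}\}\big]\le\beta^tX_\theta(z_0).\tag{12}$$

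Suppose that $\theta$ is not aligned at $z$. If $z<0$, then $u_\theta(z)<2e^zB_\theta$. If $z\ge0$, then $u_\theta(z)<2A_\theta$. In either case, $1\le2(A_\theta+B_\theta)X_\theta(z)$. Since $p_\theta X_\theta(z_0)=e^{z_0/2}/(1+e^{z_0})\le1/2$, summing (12) gives

$$\sum_\theta p_\theta\,\mathbb E_\theta\Big[\sum_{\text{rounds}}\mathbf 1\{\theta\text{ not aligned}\}\Big]\le\frac2{1-\beta}.\tag{13}$$

Finally, $X_\theta$ has a positive minimum on the grid. By (12), the probability of using the final split tends to zero as $N\to\infty$, and its price is at most $M(z_+-z_-)$.

Combining (9), (10), (11), and (13), the expected total price is at most $C_\gamma(\sigma,p)+K_0+o(1)$. Letting $N\to\infty$ proves (5). ∎

#### A.3.2 Proof of Part 2 (Unbounded Error)

Relabel the three states as $1,2,3$, and write $\mathrm{KL}_{ij}:=\mathrm{KL}(\sigma_i\|\sigma_j)$. Suppose that $C$ is Prior Invariant, that $C^*=\Phi(C)$ has rich domain, and that $|C^*-C_\gamma|\le K$ on interior pairs.

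**Step 1: $C\ge\overline C_\gamma$.** Outside the rich domain, $C\ge C^*=\infty$. Let $\sigma$ be bounded, and let $C(\sigma)$ be its direct cost at full-support priors. For any garbling $\tau$ of $\sigma$ with finitely many signals, Fact 1 gives

$$m\,C_\gamma(\tau,p)-K\le C^*(\tau^m,p)\le m\,C(\sigma)\qquad\text{for all }m\text{ and all }p\in\Delta^\circ.$$

Thus $C(\sigma)\ge\max_\theta T_\theta(\tau)$. KL divergence is the supremum of its values over finite partitions of the signal space, so $C(\sigma)\ge\max_\theta T_\theta(\sigma)$.

**Step 2: An auxiliary potential.** Define

$$\psi(y):=1+\log(1+y_2/y_3),\qquad G(y):=y_1\log\frac{y_1\psi(y)}{y_2}.$$

We check that $G$ is convex. The function

$$\Lambda(t):=\frac1{\log(1+1/t)}=\int_0^1t^{1-s}(1+t)^s\,ds$$

is concave, and hence so is $\zeta:=\Lambda/(1+\Lambda)$. Therefore $Z(y):=y_2/\psi(y)=y_2\,\zeta(y_3/y_2)$ is concave. The map $(a,b)\mapsto a\log(a/b)$ is jointly convex and decreasing in $b$, so $G=y_1\log(y_1/Z)$ is convex.

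By Bayes' rule,

$$C^G(\sigma,p)=p_1\Big(\mathrm{KL}_{12}+\mathbb E_1\log\frac{\psi(q)}{\psi(p)}\Big).\tag{14}$$

Let $\ell:=\log(d\sigma_2/d\sigma_3)$ and $s:=p_2/(p_2+p_3)$. Then

$$\psi(q)-\psi(p)=\ell+\log\big(s+(1-s)e^{-\ell}\big).$$

Since $\mathbb E_2e^{-\ell}=1$, Jensen's inequality gives $\mathbb E_2\psi(q)\le\psi(p)+\mathrm{KL}_{23}$. It also gives $\mathbb E_1\log Y\le\mathrm{KL}_{12}+\log\mathbb E_2Y$ for $Y:=\psi(q)/\psi(p)$. As $\psi\ge1$, we conclude that

$$C^G\le2\,\mathrm{KL}_{12}+\mathrm{KL}_{23}\le\overline C_\gamma/c,\qquad c:=\Big(\frac2{\gamma_{12}}+\frac1{\gamma_{23}}\Big)^{-1}.$$

Step 1 and Fact 1 now give $C^*\ge c\,C^G$.

**Step 3: A contradiction.** Let $\sigma$ be binary, with one signal having probability $e^{-L}/2$ in state 3 and $1/2$ in every other state. Let $p\to\delta_1$ with $p_2=p_3$. Since $\gamma_{13}=0$, we have $C_\gamma(\sigma,p)\to T_1(\sigma)=0$.

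After that signal, $\psi(q)\ge1+L$. After the other, $\psi(q)\ge1$. By (14),

$$K\ge c\Big(\tfrac12\log(1+L)-\log(1+\log2)\Big).$$

This fails for large $L$. ∎

### A.4 Proof of Theorem 4

**($\Leftarrow$ direction)** Let $\gamma\ge0$, and add $\epsilon>0$ to each coefficient. Fact 1 and Theorem 3 give

$$C_\gamma\le\Phi(\overline C_\gamma)\le\Phi(\overline C_{\gamma+\epsilon})\le C_{\gamma+\epsilon}+K(n,\gamma+\epsilon).$$

Evaluate at $\tau^m$ and divide by $m$. Letting $m\to\infty$ and then $\epsilon\to0$ shows that $C_\gamma$ agrees in large samples with the SPI cost $\Phi(\overline C_\gamma)$.

**($\Rightarrow$ direction)** Let $C^H$ agree in large samples with an SPI cost $C^*$. All experiments below are bounded and have finitely many signals. Put

$$\eta_m(\tau):=\sup_{p\in\Delta^\circ}|C^H(\tau^m,p)-C^*(\tau^m,p)|=o(m).$$

**Step 1: Agreement near the vertices.** We have $C^H(\tau,p)\le C^H(\tau^m,p)\le C^*(\tau^m,p)+\eta_m(\tau)$. By Lemma A.1, $C^H(\tau,\cdot)$ is therefore bounded on $\Delta^\circ$ for each $\tau$.

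Take $\epsilon=1$ in Lemma A.2. Then $H^\varphi$ has bounded kernel, and Lemma A.3 supplies coefficients $\gamma^\varphi$ and functions $T^\varphi_k$. By (3),

$$\Big|C^{H^\varphi}(\tau^m,p)-\int C^*(\tau^m,e^a\circ p)\,\varphi(a)\,da\Big|\le e\,\eta_m(\tau).$$

As $p\to\delta_k$, the integral tends to $d_kV_k(\tau^m)$, where $d_k:=\int e^{a_k}\varphi(a)\,da\ge1/e$. Integrating against $\nu_R$ and passing to the limit gives

$$|m\,T_k^\varphi(\tau)-d_kV_k(\tau^m)|\le e\,\eta_m(\tau).$$

Define $\gamma_{kj}:=\gamma^\varphi_{kj}/d_k$, which does not depend on $\tau$. With $\Gamma:=C^H-C_\gamma$, we obtain

$$\limsup_{p\to\delta_k}|\Gamma(\tau^m,p)|\le(1+e^2)\,\eta_m(\tau)\qquad\text{for every }k.\tag{15}$$

**Step 2: Experiments that distinguish all states.** Suppose that the distributions $\tau_\theta$ are pairwise distinct, so that

$$b:=\max_{i\ne j}\sum_s\sqrt{\tau_i(s)\tau_j(s)}<1.$$

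The posterior $q^t$ after $t$ draws satisfies, for every prior,

$$\mathbb E\big[1-\max_kq^t_k\big]\le\sum_{i<j}\mathbb E\sqrt{q^t_iq^t_j}\le n^2b^t.\tag{16}$$

Fix a large $m$. The function $|\Gamma(\tau^m,\cdot)|$ is bounded on $\Delta^\circ$. By (15), it is at most $(1+e^2)\eta_m(\tau)+1$ on a neighborhood of the vertices.

Divide $N$ draws into blocks of size $m$ and one shorter block. Since $\Gamma$ is additive, $\Gamma(\tau^N,p)$ is the sum of the expected values of $\Gamma$ on these blocks. The shorter block contributes a bounded amount. By (16), the expected number of blocks starting outside the neighborhood is bounded, uniformly in $p$ and $N$. Hence

$$\limsup_{N\to\infty}\ \sup_p\frac{|\Gamma(\tau^N,p)|}{N}\le\frac{(1+e^2)\eta_m(\tau)+1}{m}.$$

The right side tends to zero as $m\to\infty$.

**Step 3: General experiments.** Given any $\tau$, choose $\tau'$ that distinguishes all states. Then $\tau\otimes\tau'$ also does. For each $C\in\{C^H,C_\gamma\}$, additivity gives

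$$0\le C\big((\tau\otimes\tau')^N,p\big)-C(\tau^N,p)\le\sup_{q\in\Delta^\circ}C\big((\tau')^N,q\big).$$

Applying Step 2 to $\tau'$ and to $\tau\otimes\tau'$ yields

$$\limsup_{N\to\infty}\ \sup_p\frac{|\Gamma(\tau^N,p)|}{N}\le\max_kT_k(\tau').$$

The right side can be made arbitrarily small by taking $\tau'$ nearly uninformative. ∎
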